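# THE CRITICAL TEMPERATURES OF THE DOUBLE MIXTURE

Claude

*Autonomous unpublished manuscript*

Vert's double mixture estimator satisfies a Kullback–Leibler oracle inequality for exchangeable samples of size $N$ when its inverse temperature $\beta$ is of order $\sqrt{\log\log N}/\log N$. We determine how large $\beta$ can be, and find three different answers.

For arbitrary models and exchangeable samples, the inequality holds up to $\beta=\log\log N/\log N$ and fails at any larger constant multiple of this value. At every fixed $\beta\le1$ the estimator is inconsistent for some finite family of models. For independent samples the bound holds within a factor of order $1+\beta^2\log N$, and this order is exact, so the critical order becomes $1/\sqrt{\log N}$. For context trees the inequality holds at a temperature depending only on the alphabet, which removes the logarithmic factor from the known bound.

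*AMS subject classifications.* Primary 62G07; secondary 62B10, 94A17.

*Key words and phrases.* Double mixture, Gibbs estimator, critical temperature, exchangeability, leave-one-out loss, context trees.

## 1. Introduction

To estimate the law of a letter $Y$ given a variable $X$, one can partition the range of $X$ in many ways, put a Dirichlet prior on the law of $Y$ in every cell, and average over partitions and parameters at once. This double mixture comes from universal coding ([11], [14]). Vert ([12]) turned it into a statistical estimator which neither splits the sample nor averages over sample sizes. His oracle inequality has leading constant one and a remainder proportional to $1/(\beta N)$, where $\beta$ is the power to which the likelihood is raised.

The proof relies on Catoni's theorem on Gibbs estimators ([3], [4]) and requires $\beta$ to be at most about $\sqrt{2\log\log N}/(8\log N)$. Nearly a factor $\log N$ is therefore lost. Remark 3 of [12] suggests that the restriction may be conservative and that $\beta=1/2$ should often be adequate.

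Later work on the square loss supports this suggestion. Leung and Barron ([10]) showed that $\beta=1/2$ works for mixtures of Gaussian projection estimators. For bounded regression with random design, Lecué and Mendelson ([9]) proved that low temperatures are suboptimal, and Høgsgaard, Rebeschini and Wegel ([7]) recently proved that a high enough constant temperature is optimal in expectation.

For the logarithmic loss, Zhang ([15]) bounded Hellinger-type risks of tempered posteriors for independent samples. Grünwald and Langford ([6]) showed that Bayesian classification with an infinite misspecified family can be inconsistent. None of these results locates the range of validity of Vert's inequality, where the loss is unbounded and the sample is only exchangeable.

We find this range, and show that independence and tree structure each enlarge it. Our results concern the double mixture itself: progressive mixtures computed on a split sample were already known to reach remainders of order $1/N$ ([4], [13]). As far as we know, Theorem 3 is the first bound of that order for a context tree mixture which uses neither splitting nor averaging over sample sizes.

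Section 2 recalls the estimator. Section 3 states the results for general families, and Section 4 relates them to a comparison between leave-one-out loss and code length. Section 5 deals with context trees. The proofs are in Section 6.

## 2. Notations and framework

The alphabet $\mathcal Y$ has $\alpha\ge2$ letters, two of which are called $0$ and $1$, and $\kappa=(\alpha-1)/2$. The symbols $c$, $C$ and $\beta_0$ denote positive constants depending only on $\alpha$. The values of $c$ and $C$ may change from line to line. The variables $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $1\le i\le N$, have an exchangeable law $P_N$.

### 2.1. The estimator

A model $m$ is a measurable map $s_m$ from $\mathcal X$ to a set of $D_m$ contexts. A parameter $\theta$ attaches a probability vector $\theta_s$ to each context, and $p_{m,\theta}(y|x)=\theta^y_{s_m(x)}$. A countable family $\mathcal M$ of models is given, with a prior $\pi$.

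The indices $i\le N$ which share a context form a *cell* of $m$. Cells are nonempty by definition, and $D_m^+$ is their number. For a nonempty set $I$ of indices, let $N_I$ be its size and $N_I^y$ the number of $i\in I$ with $Y_i=y$. Put
$$\hat\theta_I^y=N_I^y/N_I,\qquad L(I)=-\sum_yN_I^y\log\hat\theta_I^y .$$
For $0<\beta\le1$, $i\in I$ and $y=Y_i$, define
$$w(I)=\Big(\frac{\beta N_I}{2\pi e}\Big)^{\kappa}\,\frac{\prod_{y'}\Gamma(\beta N_I^{y'}+\frac12)}{\Gamma(\beta N_I+\frac\alpha2)},\qquad q_i(I)=\frac{\beta N_I^y-\beta+\frac12}{\beta N_I-\beta+\frac\alpha2},$$
$$t_i(I)=\frac{\Gamma(\beta N_I^y-\beta+\frac12)\,\Gamma(\beta N_I+\frac\alpha2)}{\Gamma(\beta N_I^y+\frac12)\,\Gamma(\beta N_I-\beta+\frac\alpha2)}.$$
Let $W(m)$ be the product of the $w(I)$ and $L(m)$ the sum of the $L(I)$ over the cells of $m$. Let $q_i(m)$ and $t_i(m)$ be the values at the cell containing $i$.

Multiplication by $t_i$ removes the letter $Y_i$ from the Dirichlet integral. The weights
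$$\rho(m)\propto\pi(m)W(m)t_N(m)$$
therefore do not depend on $Y_N$. The double mixture $G_\beta^N$ of [12] gives the letter $Y_N$ the probability $\sum_m\rho(m)q_N(m)$.

### 2.2. Problem

Write $P_N^*=P_N(dY_N|X_N;Z_1^{N-1})$ and let $\mathcal K$ be the Kullback–Leibler divergence. The risk and the bound of [12] are
$$R_N=\mathbf E\,\mathcal K(P_N^*,G_\beta^N),\qquad V_N=\inf_{m,\theta}\Big\{\mathbf E\,\mathcal K(P_N^*,p_{m,\theta})+\frac{\kappa D_m+\log\frac1{\pi(m)}+C_N(m)}{\beta N}\Big\},$$
where
$$C_N(m)=\mathbf E\sum_{I\text{ cell of }m}\Big(\frac{\alpha^2}{4\beta N_I}+\frac{\alpha}{4\beta\min_yN_I^y+2}\Big).$$
We ask for which $\beta$ the inequality $R_N\le V_N$ is true.

One convention differs from [12]. Read literally, the formulas there give weight zero to a model with an unvisited context and make $C_N(m)$ infinite. For independent data this would void the bound whenever $D_m\ge2$, so we leave unvisited contexts out. Our lower bounds on the risk use only samples in which every context is visited.

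## 3. Two critical temperatures

For $\beta<1/e$, define $B>e$ and $\varepsilon(\beta)$ by
$$\beta=\frac{\log B}{B},\qquad \varepsilon(\beta)=e^{-B}\log B .$$
Thus $B\sim\beta^{-1}\log\beta^{-1}$ as $\beta\to0$. Let $\Delta(N,\beta)$ be the supremum of $(R_N-V_N)_+$ over all $\mathcal X$, $\mathcal M$, $\pi$ and all exchangeable laws $P_N$.

**Theorem 1.** *For $\beta\le\beta_0$:*

1. *$\Delta(N,\beta)=0$ if $N\le e^B$;*
2. *$\Delta(N,\beta)\le C\varepsilon(\beta)$ for every $N$;*
3. *$\Delta(N,\beta)\ge c\,\varepsilon(\beta)$ if $N\ge B^3e^B$.*

*Moreover, for every fixed $\beta\in(0,1]$ there are a finite family with the uniform prior and exchangeable laws $P_N$ such that $\liminf_N(R_N-V_N)>0$.*

**Remark 1.** Take $\beta=\lambda\log\log N/\log N$ with $\lambda$ fixed and $N$ large. For $\lambda\le1$ the inequality $R_N\le V_N$ always holds. For $\lambda>1$ we have $B\sim\lambda^{-1}\log N$, so that
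$$\Delta(N,\beta)=N^{-1/\lambda+o(1)}.$$
Exceeding the critical value by a constant factor costs a power of $N$.

**Remark 2.** The examples are samples drawn without replacement, one of the situations which motivate exchangeability in [12]. With $\beta=1/2$ and ten models, the example of Section 6.3 has limiting loss $\log(10/7)\approx0.357$ on its informative half. Each of the ten models alone has limiting loss about $0.325$ there.

**Theorem 2.** *Suppose that $P_N=P^{\otimes N}$.*

1. *For $\beta\le\beta_0$, $N\ge3$ and all $\mathcal M$, $\pi$ and $P$,*
$$R_N\le\big(1+C\beta+C\beta^2\log N\big)V_N .$$
2. *For $N\ge C$ and $(\log N)^{-1/2}\le\beta\le1$, there are a finite family of models with two contexts, a prior, and a law $P$ following one of the models, such that*
$$R_N\ge c\,\beta^2(\log N)\,V_N .$$

**Remark 3.** For independent samples the bound of [12] is thus valid within a factor $1+o(1)$ when $\beta\sqrt{\log N}\to0$. It is not valid within any constant factor when $\beta\sqrt{\log N}\to\infty$. The factor in part 1 multiplies the bias as well as the remainder.

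**Remark 4.** The choice $\beta=(\log N)^{-1/2}$ loses a factor of order $\sqrt{\log N}$ in the remainder, and no $\beta\le1$ does better. For larger $\beta$ this follows from part 2. For smaller $\beta$, a single context with a constant letter already has risk $\log\big(1+\kappa/(\beta(N-1)+\frac12)\big)$.

## 4. Leave-one-out loss and code length

Fix the whole sample and put
$$F=-\log\sum_m\pi(m)W(m),\qquad\bar\rho(m)=e^F\pi(m)W(m).$$
Brackets $\langle\cdot\rangle$ denote averages under $\bar\rho$. The loss at $Z_i$ of the estimator built from the other observations is
$$\ell_i=\log\langle t_i\rangle-\log\langle t_iq_i\rangle .$$
This use of the posterior of the full sample is Catoni's ([3]).

The quantity $F/\beta$ is a tempered code length. As we check in Section 6.1, $R_N\le V_N$ follows from the deterministic inequality
$$\sum_{i=1}^N\ell_i\le F/\beta .\tag{4.1}$$
This is a bound on the leave-one-out regret for individual sequences, the criterion studied by Fogel and Feder ([5]).

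The critical value in Theorem 1 has a simple explanation. A model which gives $Y_i$ a probability near $1/N$ is charged about $\log N$ in the code length. When $Y_i$ is withheld, the weight of that model is multiplied by about $N^\beta$, precisely at the point where it is wrong. The two effects balance when $N^\beta=\log N$.

To exploit this imbalance one needs many competing models which are wrong at different points. A context tree offers only a bounded number of choices at each node, and this leads to the next result.

## 5. Constant temperature on context trees

Let $\mathcal X=\mathcal Y^d$. As in [12], a model is a nonempty suffix-closed set of strings of length at most $d$, and $s_m(x)$ is the longest suffix of $x$ in this set. A node may have any subset of its children. The prior is $\pi(m)=A^{D_m}$, where $A$ is chosen so that the total mass is one.

**Theorem 3.** *Let $\beta\le\beta_0$. For context trees of any depth, (4.1) holds for every $N$ and every sample. Hence $R_N\le V_N$ for every exchangeable law. In particular, at $\beta=\beta_0$,*
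$$R_N\le\inf_{m,\theta}\Big\{\mathbf E\,\mathcal K(P_N^*,p_{m,\theta})+C\,\frac{D_m}{N}\Big\}.$$

**Remark 5.** The constant $\beta_0$ cannot exceed $1/2$. Take $d=0$ and a random ordering of a list containing all letters equally often. The excess loss of the estimator is $(\alpha-1+o(1))/N$, while the remainder in $V_N$ is $(\kappa+o(1))/(\beta N)$. Our $\beta_0$ is much smaller than $1/2$, and we have not tried to optimize it.

## 6. Proofs

### 6.1. Preliminary inequalities

**Lemma 1.** *Let $\beta\le1$, $i\in I$ and $y=Y_i$.*

*(a) We have $-\log w(I)=\beta L(I)+\kappa+f(I)$, where*
$$0\le f(I)\le\min\Big\{C\log\frac2\beta,\ \frac{\alpha^2}{4\beta N_I}+\frac\alpha{4\beta\min_{y'}N_I^{y'}+2}\Big\}.$$

*(b) We have $t_i(I)=q_i(I)^{-\beta}e^{\eta_i}$ with $0\le\eta_i\le2\beta$.*

*If $\beta\le1/4$, then also:*

*(c) $\eta_i\le1/N_I^y$ and $t_i(I)\le(\hat\theta_I^y)^{-\beta}e^{\alpha/N_I^y}$;*

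*(d) $\beta\sum_{i\in I}\log(1/q_i(I))\le-\log w(I)-1/30$.*

*Proof.* Put $a_y=\beta N_I^y$ and $n=\beta N_I$, and let $\psi$ be the digamma function.

(a) Substitution gives $f(I)=\sum_y\xi(a_y)+\xi_\alpha(n)$, with
$$\xi(a)=a\log a-a+\tfrac12\log2\pi-\log\Gamma(a+\tfrac12),$$
$$\xi_\alpha(n)=\log\Gamma(n+\tfrac\alpha2)-(n+\kappa)\log n+n-\tfrac12\log2\pi .$$
Both functions tend to zero at infinity by Stirling's formula. They are nonincreasing because $\psi(x+\frac12)\ge\log x$ and $\psi(x+\frac\alpha2)\le\log x+\kappa/x$ ([12, Lemma 3]). Hence
$$0\le f(I)\le\alpha\xi(0)+\xi_\alpha(\beta)\le C\log(2/\beta).$$
The other upper bound is [12, Lemma 6].

(b) Let $x=a_y-\beta+\frac12\ge\frac12$ and $z=n-\beta+\frac\alpha2$. Then $q_i$ is the mean of the $\mathrm{Beta}(x,z-x)$ law and $1/t_i$ is its moment of order $\beta$. Jensen's inequality gives $\eta_i\ge0$. Since $\psi$ is concave and $\log u-1/u\le\psi(u)\le\log u$,
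$$\log t_i=\int_0^\beta[\psi(z+u)-\psi(x+u)]\,du\le\beta\log\frac zx+\frac\beta x .$$
Thus $\eta_i\le\beta/x\le2\beta$.

(c) Now $x\ge a_y$, so $\eta_i\le1/N_I^y$. Also $q_i\ge a_y/(n+\frac\alpha2)$, so $q_i^{-\beta}\le(\hat\theta_I^y)^{-\beta}e^{\alpha/(2N_I)}$. Multiplying by $e^{\eta_i}$ gives the bound on $t_i$.

(d) Let $b=\frac12-\beta\in[\frac14,\frac12]$ and $g(a)=a\log(1+b/a)$. This function is concave, increasing and bounded by $b$, with $g(0)=0$. We have
$$\beta\sum_{i\in I}\log\frac1{q_i}-\beta L(I)=n\log\Big(1+\frac{b+\kappa}n\Big)-\sum_yg(a_y)\le\kappa-\Big[\sum_yg(a_y)-g(n)\Big].$$
The bracket is nonnegative by concavity. If every $a_y$ is at least $1$, the bracket is at least $2\log(1+b)-b\ge3/16$. Otherwise $f(I)\ge\xi(1)>1/30$. In both cases (a) gives the claim. $\square$

Let $h_N=-\mathbf E\log P_N^*(Y_N)$. By exchangeability and Lemma 1(a),
$$R_N=\frac1N\mathbf E\sum_i\ell_i-h_N,\qquad\frac{\mathbf EF}{\beta N}-h_N\le V_N.\tag{6.1}$$
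For the second relation, use $F\le-\log(\pi(m)W(m))$ and $L(m)\le-\sum_i\log p_{m,\theta}(Y_i|X_i)$.

Put
$$Q(m)=\sum_i\log\frac1{q_i(m)},\q\quad H=\sum_i\log\langle t_i\rangle .$$
Since $F=\langle-\log W\rangle+\mathcal K(\bar\rho,\pi)$, Lemma 1(d) gives, for $\beta\le1/4$,
$$F\ge\beta\langle Q\rangle+\tfrac1{30}\langle D^+\rangle+\mathcal K(\bar\rho,\pi).\tag{6.2}$$
Finally $t_iq_i\ge q_i^{1-\beta}$, and Jensen's inequality gives
$$\sum_i\ell_i\le H+(1-\beta)\langle Q\rangle.\tag{6.3}$$

### 6.2. Upper bounds in Theorem 1

Consider the function
$$\omega_0(v)=e^{-\beta v}-e^{(1-\beta)v}+v .$$
For $\beta<1/2$ we have $\omega_0(0)=\omega_0'(0)=0$ and $\omega_0''(0)<0$, and $\omega_0''$ is decreasing. Hence $\{\omega_0\le0\}$ is a half-line $[v_0,\infty)$. It contains $-1/\beta$ when $\beta<1/e$.

Fix $i$ and let $v=\log q_i-\langle\log q_i\rangle$, so that $\langle v\rangle=0$ and $v\ge\log q_i$. By Lemma 1(b),
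$$\ell_i+\langle\log q_i\rangle=\log\frac{\langle e^{\eta_i-\beta v}\rangle}{\langle e^{\eta_i+(1-\beta)v}\rangle}.$$
The denominator is at least one, and $\log(a/b)\le(a-b)_+$ for $b\ge1$. Therefore
$$\ell_i+\langle\log q_i\rangle\le\langle\omega_+\rangle,\qquad\omega=e^{\eta_i}\big(e^{-\beta v}-e^{(1-\beta)v}\big)+v.\tag{6.4}$$
We bound $\omega$ in three ranges.

- If $v\ge0$, then $\omega\le\omega_0(v)\le0$.
- If $-1/\beta\le v<0$, then $\omega\le\omega_0(v)+e(e^{\eta_i}-1)\le4\eta_i$.
- If $v<-1/\beta$, then $\omega\le\Phi(-v)$, where $\Phi(u)=e^{\beta(u+2)}-u$.

The function $\Phi$ is convex. For small $\beta$ it is negative at $1/\beta$ and at $B-4>1/\beta$, because $\Phi(B-4)\le4-\beta B$ and $\beta B=\log B\to\infty$. So in the third range $\omega_+=0$ unless $q_i<e^{4-B}$, and in that case $\omega_+\le\Phi_+(\log(1/q_i))$.

Suppose that $q_i<e^{4-B}$, and write $\log(1/q_i)=B+x$ with $x>-4$. Then
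$$q_i\,\Phi_+(B+x)\le e^{-B-x}\big[\beta B(x+4)e^{\beta(x+4)}+4\big]\le C\varepsilon(\beta).$$
Moreover $q_i$ is a weighted mean of $\hat\theta_I^y$ and of $(\frac12-\beta)/(\frac\alpha2-\beta)$. The latter number is at least $1/(2\alpha)>q_i$, so $N_I^y\le N_Iq_i$. Summing over cells and letters, the third range contributes at most $CN\varepsilon(\beta)$ for each model.

It contributes nothing if $N\le e^B$, since then $1/q_i\le2\beta N+\alpha\le e^{B-4}$ for small $\beta$.

By Lemma 1(c), $\sum_i\eta_i\le\alpha D_m^+$. Summing (6.4) over $i$ gives
$$\sum_i\ell_i\le\langle Q\rangle+4\alpha\langle D^+\rangle+CN\varepsilon(\beta)\mathbf 1(N>e^B).$$
For $\beta\le1/(120\alpha)$, (6.2) bounds the sum of the first two terms by $F/\beta$. Parts 1 and 2 now follow from (6.1). $\square$

### 6.3. Lower bounds in Theorem 1

Let $k\ge30$ and $n=\lfloor N/(4k)\rfloor$, and assume $\beta n\ge\alpha$. Take
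$$\mathcal X=\big(\{0,1\}\times\{1,\dots,k\}\big)\cup\{*\}.$$
Form a list with $n$ copies of each observation $((y,j),y)$, and complete it to length $N$ with copies of $(*,0)$. Let $P_N$ be the law of a uniform random ordering of this list. Then $h_N=0$, and at least a quarter of the observations have $X_i\ne*$.

There are $k$ models, with the uniform prior. The three contexts of model $j$ are $\{*\}$ and
$$\{(y,l):l\ne j\}\cup\{(1-y,j)\},\qquad y=0,1.$$
By symmetry $\bar\rho$ is uniform.

Suppose that $X_i=(y,j)$. Model $j$ has $q_i\le2/k$, hence $t_i\ge(k/2)^\beta$. Every other model has $q_i\ge1/2$, hence $t_i\le(2e^2)^\beta$. Put $u=(k/30)^\beta\ge1$. When $Y_i$ is withheld, model $j$ has weight at least $u/(k+u)$. Using $-\log x\ge1-x$, we get
$$\ell_i\ge\frac u{k+u}\Big(1-\frac2k\Big)\ge\frac{u-3u^2/k}k .$$

With its best parameter, any one model has zero loss at $*$ and mean loss at most $(1+\log k)/k$ elsewhere. Also $C_N(m)\le C$. Provided that the first numerator below is positive, we obtain
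$$R_N-V_N\ge\frac{u-3u^2/k-1-\log k}{4k}-\frac{C+\log k}{\beta N}.\tag{6.5}$$

For fixed $\beta\le1$ we have $3u^2/k\le u/10$, so the numerator is positive for some fixed $k$. Letting $N\to\infty$ proves the last assertion of the theorem.

For part 3, take $k=\lceil30e^{B+1}\rceil$. For small $\beta$,
$$B+\log B\le u\le2B,\qquad3u^2/k\le1,\qquad\log k\le B+5 .$$
The first term of (6.5) is then at least $(\log B-7)/(4k)\ge c\,\varepsilon(\beta)$. If $N\ge B^3e^B$, the assumption $\beta n\ge\alpha$ holds and the second term is at most $Ce^{-B}/B$, which is negligible in comparison. $\square$

### 6.4. Upper bound in Theorem 2

We use two published facts about multinomial counts. If $\hat P$ is the empirical law of $n$ independent draws from a law $P$ on $k$ points, then ([1])
$$\mathbf E\,e^{\lambda n\mathcal K(\hat P,P)}\le(1-\lambda)^{-(k-1)},\qquad0\le\lambda<1.\tag{6.6}$$
The counts are also negatively associated ([8]). In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their means.

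Put $n=N-1$ and $\chi=1+\beta\log N$. Let $p(y|x)$ be the true conditional law. In this subsection a prime marks a quantity computed from $Z_1^n$, and $\nu=\bar\rho'$.

For a given model $m$, let $n_s^y$ and $n_s$ be the counts of $Z_1^n$ in the context $s$, and let $\mu_s^y$ and $\mu_s$ be their expectations. Put $\theta_s^y=\mu_s^y/\mu_s$, ignoring contexts with $\mu_s=0$. Define
$$T=1-\mathbf E_P\Big(\frac{p_{m,\theta}(Y|X)}{p(Y|X)}\Big)^{4\beta},\qquad M=\sum_s\min(\mu_s,1),$$
$$U=\sum_{s:\mu_s\ge1}\sum_y\Big(\sqrt{n_s^y}-\sqrt{\mu_s^y}\Big)^2,\qquad J(m)=\frac{nT}4+\frac M{24}+\frac U{48\alpha}.$$
The next lemma adapts the exponential moment method of [15].

**Lemma 2.** *For $\beta\le1/8$, $\ \mathbf E\sum_m\nu(m)J(m)\le2\beta NV_N$.*

*Proof.* Let $L^*$ and $L_\theta$ be the logarithmic losses of $p$ and $p_{m,\theta}$ on $Z_1^n$. By Lemma 1(a), $W'(m)e^{\beta L^*+J(m)}$ is at most the product of the four variables
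$$e^{-\beta(L_\theta-L^*)+nT/4},\qquad e^{\beta(L_\theta-L'(m))-\kappa D_m^{+\prime}/2},\qquad e^{-\kappa D_m^{+\prime}/2+M/12},\qquad e^{U/(48\alpha)-M/24}.$$
Each of them has fourth moment at most one.

- For the first, this moment is $(1-T)^ne^{nT}\le1$.
- For the second, condition on the contexts and apply (6.6) in each cell. Each cell contributes at most $[e(1-4\beta)]^{-(\alpha-1)}\le1$.
- For the third, negative association gives $\mathbf E\,e^{-D_m^{+\prime}}\le e^{-(1-1/e)^2M}\le e^{-M/3}$.
- For the fourth, merge all observations in contexts with $\mu_s<1$ into one category. At most $\alpha M+1$ categories remain, and $U\le n\mathcal K(\hat P,P)$ on them. By (6.6), $\mathbf E\,e^{U/(12\alpha)}\le e^{M/6}$.

Hölder's inequality gives $\mathbf E\,W'(m)e^{\beta L^*+J(m)}\le1$. By Jensen's inequality,
$$\sum_m\nu(m)J(m)\le F'-\beta L^*+\log\sum_m\pi(m)W'(m)e^{\beta L^*+J(m)},$$
and the last term has nonpositive mean. By (6.1), $\mathbf E(F'-\beta L^*)\le\beta nV_n$.

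Adding one observation reduces each term in the sum defining $C_n(m)$ by at most a factor two. Hence $C_n(m)\le2C_N(m)$ and $nV_n\le2NV_N$. $\square$

Let $t_m(x,y)$ be the value of $t_N(m)$ when $Z_N=(x,y)$, and put
$$k_m(x)=\sum_yp(y|x)\big[\beta\log p(y|x)+\log t_m(x,y)\big].$$
With $s=s_m(x)$, Lemma 1(c) reads
$$\log t_m(x,y)\le\beta\log\frac{n_s+1}{n_s^y+1}+\frac\alpha{n_s^y+1}\le\alpha\chi.\tag{6.7}$$
Together with Lemma 1(b), this shows that $0\le k_m\le\alpha\chi$.

**Lemma 3.** *For $\beta\le1/8$, every model and every $Z_1^n$,*
$$n\,\mathbf E_Pk_m(X)+\chi\sum_{s:n_s=0}\mu_s\le C\chi\,(1+J(m)).$$

*Proof.* The sum over unvisited contexts is at most $M+U$. Next,
$$n\,\mathbf E_Pk_m(X)=n\beta\,\mathcal K(p,p_{m,\theta})+\sum_{s,y}\mu_s^y\big[\beta\log\theta_s^y+\log t_m(s,y)\big].\tag{6.8}$$

We first bound the last sum. By (6.7), a context with $\mu_s<1$ contributes at most $\alpha\chi\mu_s$. Any other context contributes at most
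$$\sum_y\Big[\beta\Big(\mu_s^y\log\frac{\mu_s^y}{n_s^y+1}-\mu_s^y+n_s^y+1\Big)+\frac{\alpha\mu_s^y}{n_s^y+1}\Big],$$
because $\mu_s\log\frac{n_s+1}{\mu_s}\le n_s+1-\mu_s$. Apply the classical inequality (see [2])
$$a\log\frac ab-a+b\le\Big(2+\log_+\frac ab\Big)\big(\sqrt a-\sqrt b\big)^2,$$
together with $\mu_s^y/(n_s^y+1)\le2+2(\sqrt{\mu_s^y}-\sqrt{n_s^y})^2$. The last sum in (6.8) is then at most $C\chi(M+U)$.

For the first term of (6.8), put $\gamma=4\beta\le1/2$ and
$$\phi(u)=e^u-1-u,\qquad b(u)=\gamma\phi(u)-\phi(\gamma u)\ge0.$$
We claim that
$$\gamma\phi(u)\le4e\big(1+\gamma\max(-u,0)\big)\,b(u).\tag{6.9}$$
For $u\ge0$ this follows from $\phi(\gamma u)\le\gamma^2\phi(u)$. For $v>0$,
$$\frac d{dv}b(-v)=\gamma(e^{-\gamma v}-e^{-v})\ge\frac{e^{-\gamma v}}2\,\frac d{dv}\,\gamma\phi(-v).$$
This gives $b(-v)\ge\gamma\phi(-v)/(2e)$ for $v\le1/\gamma$. For $v>1/\gamma$ it gives $b(-v)\ge1/(4e)$, while $\gamma\phi(-v)\le\gamma v$. So (6.9) holds.

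Now take $u=\log\big(p_{m,\theta}(Y|X)/p(Y|X)\big)$ and $\sigma=1-\mathbf E_Pe^u\ge0$. Then
$$\mathcal K(p,p_{m,\theta})=\mathbf E_P\phi(u)+\sigma,\qquad T=\mathbf E_Pb(u)+\gamma\sigma .$$
On $\{u<-\log N\}$ we have $p_{m,\theta}(Y|X)<1/N$ and $\phi(u)\le-\log p_{m,\theta}(Y|X)$. Since $\theta_s$ is the law of $Y$ in the context $s$, this event contributes at most $\alpha(\log N)/N$ to $\mathbf E_P\phi(u)$. Using (6.9) on its complement, we get
$$\beta\,\mathcal K(p,p_{m,\theta})\le C\chi(T+1/N).\qquad\square$$

We can now conclude. We have $1/\langle t_N\rangle=\sum_m\rho(m)/t_N(m)$, so
$$\log\langle t_N\rangle\le\sum_m\rho(m)\log t_N(m).$$
As $\rho$ does not depend on $Y_N$, (6.1), (6.2) and (6.3) give
$$R_N\le(1-\beta)V_N+\mathbf E\sum_m\rho(m)k_m(X_N).$$

Let $s=s_m(X_N)$. Before normalization, $\rho(m)$ equals $\nu(m)$ times the factor $W(m)t_N(m)/W'(m)$. This factor is always at most $C$, and it equals $(1+1/n_s)^\kappa\ge1$ when $n_s>0$.

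Let $\nu_0$ be the $\nu$-mass of the models with $n_s=0$. If $\nu_0\le1/2$, then $\rho\le C\nu$. Otherwise $k_m\le2\alpha\chi\nu_0$. In both cases
$$\sum_m\rho(m)k_m(X_N)\le C\sum_m\nu(m)k_m(X_N)+2\alpha\chi\nu_0 .$$
By Lemmas 2 and 3, the mean of the right side is at most $C\chi(1+\beta NV_N)/N$. Since $\beta NV_N\ge\kappa$, this is at most $C\beta\chi V_N$, which proves part 1. $\square$

### 6.5. Lower bound in Theorem 2

Let $k=\lfloor N^{\beta/2}\rfloor$, which tends to infinity with $N$, and let $a=\log(4k)/N$. Take $\mathcal X=\{u_0,u_1,x_1,\dots,x_k\}$ with
$$P(u_0)=\tfrac12,\qquad P(x_j)=a,\qquad P(u_1)=\tfrac12-ka .$$
Put $Y=0$ at $u_0$ and $Y=1$ elsewhere.

The correct model $m_0$ separates $\{u_0\}$ from its complement and has prior mass $k^{-2}$. For $1\le j\le k$, the model $m_j$ separates $\{u_0,x_j\}$ from its complement and has mass $(1-k^{-2})/k$. Both contexts of $m_0$ have probability $1/2$, so $C_N(m_0)\le C$ and
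$$V_N\le\frac{C\log k}{\beta N}.$$

Let $E_j$ be the event that $X_N=x_j$ and that, among $X_1^{N-1}$:

- the point $x_j$ is absent;
- every other $x_l$ is present;
- $u_0$ and $u_1$ each occur at least $N/8$ times.

For large $N$, the point $x_j$ is absent with probability at least $1/(8k)$. Given this, a union bound shows that some other $x_l$ is absent with probability at most $1/3$, and the last condition holds with probability tending to one. The events $E_j$ are disjoint, so their union has probability at least $a/16$.

On $E_j$ all the terms $f(I)$ are at most $C$, and so are the factors $(1+1/n_s)^\kappa$. Also $L'(m_0)=L'(m_j)=0$. For $l\ne0,j$ we have $L'(m_l)\ge\log(N/8)$, because $L(I)\ge\log N_I$ for any cell containing two different letters. Consequently
$$1-\rho(m_j)\le Ck\big(k^{-2}+N^{-\beta}\big)\le C/k .$$

The model $m_j$ gives the correct letter probability at most $4/(\beta N)\le C/k$. The loss is therefore at least $\log k-C$ on $E_j$, and it is nonnegative elsewhere. Hence
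$$R_N\ge\frac{c(\log k)^2}{N}\ge c\,\beta^2(\log N)V_N.\qquad\square$$

### 6.6. Proof of Theorem 3

The following lemma controls the mixture performed at one node.

**Lemma 4.** *Let $(\lambda_j)_{0\le j\le J}$ be a probability vector, and let $x_{ij}>0$ for $i$ in a finite set. Suppose that*
$$\sum_i(x_{i0}-1)\le\tau_0,\qquad\sum_i\Big(\frac1{x_{ij}}-1\Big)\le\tau\quad(j\ge1),$$
*where $\tau\ge0$. Put $\delta_j=\tau+\sum_i\log x_{ij}$. Then*
$$\sum_i\log\sum_j\lambda_jx_{ij}\le\lambda_0\tau_0+11\sum_{j\ge1}\log\big(1+\lambda_je^{\delta_j}\big).$$

*Proof.* For $x>0$ put $z=xe^{1/x-1}\ge1$, so that $\sum_i\log z_{ij}\le\delta_j$ for $j\ge1$. We have
$$\min(x,2)-1\le\log x+2\log z,\qquad(x-2)_+\le e(z-1).$$
The first inequality follows by differentiation, and the second from $xe^{1/x}\ge x+1$.

Write $\sum_j\lambda_jx_{ij}=u_i+v_i$, where $v_i=\sum_{j\ge1}\lambda_j(x_{ij}-2)_+$. Since $u_i\ge0$, we have $u_i+v_i\le e^{u_i-1}(1+ev_i)$. The two inequalities above give
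$$\sum_i(u_i-1)\le\lambda_0\tau_0+3\sum_{j\ge1}\lambda_j\delta_j,\qquad\log(1+ev_i)\le e^2\sum_{j\ge1}\log\big(1+\lambda_j(z_{ij}-1)\big).$$
For $z,z'\ge1$ and $\lambda\in[0,1]$,
$$\big(1+\lambda(z-1)\big)\big(1+\lambda(z'-1)\big)\le1+\lambda(zz'-1).$$
Therefore $\sum_i\log(1+\lambda_j(z_{ij}-1))\le\log(1+\lambda_je^{\delta_j})$. Finally $\lambda_j\delta_j\le\log(1+\lambda_je^{\delta_j})$ by Jensen's inequality, and $3+e^2<11$. $\square$

*The prior.* Assume $d\ge1$, since the case $d=0$ is contained in Lemma 1(d). Let $T_j$ be the sum of $A^{\text{size}}$ over the subtrees rooted at a node of length $j$. Then
$$T_d=A,\qquad T_j=A(1+T_{j+1})^\alpha,\qquad T_0=1 .$$
The sequence $T_j$ is nonincreasing, so $2^{-\alpha}\le A\le T_j\le1$. Under $\pi$, the children of an included node of length $j$ are included independently, each with probability
$$T_{j+1}/(1+T_{j+1})\in[2^{-\alpha-1},\tfrac12].$$

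Let $I_s$ be the set of indices $i$ such that $s$ is a suffix of $X_i$. Nodes with $I_s=\emptyset$ do not affect $W$, $q_i$ or $t_i$, so we integrate them out. From now on all nodes and children are visited ones.

*Quantities attached to a node.* Run the double mixture on $I_s$, using the subtrees rooted at $s$ and their branching prior $\pi_s$. Let $F_s$ and $\bar\rho_s$ be the corresponding $F$ and $\bar\rho$. Let $t_i(s)$ be the mean of $t_i$ under $\bar\rho_s$, and put $H_s=\sum_{i\in I_s}\log t_i(s)$. Let $G_s\ge1$ be the mean number of nodes under $\bar\rho_s$.

The letter $K$ denotes quantities bounded by $C\log(2/\beta)$, and we assume $\beta\le1/4$.

For a set $I$, the number $t_i(I)^{-1/\beta}$ depends on $i$ only through $y=Y_i$. Call it $r_I^y$, and put $r_I^y=0$ for absent letters. Lemma 1(b) shows that $\sum_yr_I^y\le1$. Lemma 1(c) gives
$$\sum_{i\in I}\log t_i(I)\le\beta L(I)+\alpha^2.\tag{6.10}$$
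For any nonnegative vector $r$ of sum at most one, Lemma 1(c) and Young's inequality give
$$(r^y)^\beta t_i(I)\le\beta\,\frac{r^y}{\hat\theta_I^y}+(1-\beta)e^{2\alpha/N_I^y}.$$
Hence $\sum_{i\in I}[(r^{Y_i})^\beta t_i(I)-1]\le\alpha e^{2\alpha}$. Summing over cells and averaging,
$$\sum_{i\in I_s}\big[(r^{Y_i})^\beta t_i(s)-1\big]\le KG_s.\tag{6.11}$$

We also have
$$F_s\le\beta L(I_s)+K,\qquad H_s\ge F_s-KG_s.\tag{6.12}$$
The first inequality comes from the subtree $\{s\}$. For the second, Jensen's inequality and $\sum_yr_I^y\le1$ show that $H_s$ is at least the mean of $\beta L(m)$ under $\bar\rho_s$. By Lemma 1(a), $F_s$ exceeds this mean by at most $KG_s+\mathcal K(\bar\rho_s,\pi_s)$. This divergence is at most the mean of $-\log\pi_s$, which is at most $CG_s$.

**Lemma 5.** *For every node, $H_s\le F_s+KG_s$.*

*Proof.* At length $d$, (6.10) gives $H_s\le F_s+\alpha^2$. We proceed by induction towards the root.

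Let $\mathcal N$ be the set of included children of $s$. The cell of $s$ is then $I(\mathcal N)=\bigcup_{a\notin\mathcal N}I_a$. With $w(\emptyset)=1$,
$$e^{-F_s}=\sum_{\mathcal N}\pi_s(\mathcal N)\,w(I(\mathcal N))\prod_{a\in\mathcal N}e^{-F_a}.\tag{6.13}$$
For a child $a\notin\mathcal N$, put $h_a(\mathcal N)=\sum_{i\in I_a}\log t_i(I(\mathcal N))$. Since $r_{I(\mathcal N)}$ has sum at most one, (6.12) and (6.10) give
$$h_a(\mathcal N)\ge\beta L(I_a)\ge F_a-K,\qquad w(I(\mathcal N))\le\exp\Big(\alpha^2-\sum_{a\notin\mathcal N}h_a(\mathcal N)\Big).$$
Every term of (6.13) is thus at most $\exp(K-\sum_aF_a)$. The term in which all children are included is at least $\exp(-K-\sum_aF_a)$. It follows that
$$F_s\ge\sum_aF_a-K,\qquad\bar\rho_s(\mathcal N)\le e^{K+F_a-h_a(\mathcal N)}\quad(a\notin\mathcal N).\tag{6.14}$$

Fix a child $a$ and let $\lambda_a=\bar\rho_s(a\in\mathcal N)$. For $i\in I_a$,
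$$t_i(s)=\lambda_at_i(a)+\sum_{\mathcal N\not\ni a}\bar\rho_s(\mathcal N)\,t_i(I(\mathcal N)).$$
Put $E_a=\sum_{i\in I_a}\log t_i(s)-F_a$. We bound $E_a$ by applying Lemma 4 to this mixture in two ways.

First, multiply all terms by $(\hat\theta_{I_a}^{Y_i})^\beta$. By (6.11) we may take $\tau_0=KG_a$. Since $x^\beta-1\le\beta(x-1)$, we may take $\tau=0$. Then $\delta_{\mathcal N}=h_a(\mathcal N)-\beta L(I_a)$, and $\bar\rho_s(\mathcal N)e^{\delta_{\mathcal N}}\le e^K$ by (6.12) and (6.14). Hence
$$E_a\le\beta L(I_a)-F_a+K+K\lambda_aG_a .$$
Summing the second part of (6.14) gives $1-\lambda_a\le e^{K+F_a-\beta L(I_a)}$. Therefore
$$E_a\le K+K\lambda_aG_a+\log\frac1{1-\lambda_a}.\tag{6.15}$$

Second, divide all terms by $t_i(a)$. Now $\tau_0=0$, and (6.11) allows $\tau=KG_a$. Then $\delta_{\mathcal N}=KG_a+h_a(\mathcal N)-H_a$. By (6.14) and $G_a\ge1$,
$$E_a\le H_a-F_a+C+C\,(KG_a+F_a-H_a)_+ .$$
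If the positive part is nonzero, then $|H_a-F_a|\le KG_a$ by (6.12). In either case
$$E_a\le K+\max(H_a-F_a,\ KG_a).\tag{6.16}$$

None of these estimates uses the induction hypothesis. Fix one value $K\ge\alpha^2$ for which (6.14), (6.15) and (6.16) hold, and put $K_1=2(\alpha+1)K+2\alpha$. Assume that $H_a\le F_a+K_1G_a$ for every child.

If $(1-\lambda_a)G_a\le1/(2\alpha)$, then (6.16) gives
$$E_a\le K+\frac{K_1}{2\alpha}+K_1\lambda_aG_a .$$
Otherwise
$$\log\frac1{1-\lambda_a}\le\frac{\lambda_a}{1-\lambda_a}\le2\alpha\lambda_aG_a,$$
and (6.15) gives the same bound on $E_a$. Since $G_s=1+\sum_a\lambda_aG_a$, we conclude that
$$H_s-F_s\le K+\sum_aE_a\le(\alpha+1)K+\frac{K_1}2+K_1(G_s-1)\le K_1G_s.\qquad\square$$

*End of the proof.* It remains to compare the mean number $G$ of nodes of the whole tree with the terms of (6.2).

Exactly $D_m^+$ nodes of $m$ carry a cell, and every leaf is among them. Any other node has all its children in $m$. The nodes with at least two children in $m$ are fewer than the leaves. Hence $m$ has at most $2D_m^++J_m$ nodes, where $J_m$ counts its nodes which have a single visited child and include it.

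Give each node of $m$ with a single visited child the factor $3/2$ if that child is included, and $1/2$ otherwise. Under $\pi$ each factor has conditional mean at most one. A node with factor $1/2$ carries a cell, so
$$\sum_m\pi(m)\,(3/2)^{J_m}\,2^{-D_m^+}\le1 .$$
The variational formula for the divergence gives $\langle J\rangle\log\frac32\le\mathcal K(\bar\rho,\pi)+\langle D^+\rangle\log2$. Therefore
$$G\le4\big(\langle D^+\rangle+\mathcal K(\bar\rho,\pi)\big).$$

By (6.2), $\beta\langle Q\rangle\le F-G/120$. Combining this with (6.3) and Lemma 5,
$$\sum_i\ell_i\le\frac F\beta+\Big(C\log\frac2\beta-\frac{1-\beta}{120\,\beta}\Big)G .$$
The coefficient of $G$ is negative for $\beta\le\beta_0$. This proves (4.1), and (6.1) gives $R_N\le V_N$. The last claim of the theorem follows from $-\log\pi(m)\le\alpha D_m\log2$ and $C_N(m)\le CD_m/\beta$. $\square$

## 7. Conclusion

In the generality of [12], the inverse temperature must tend to zero, and its critical value is asymptotic to $\log\log N/\log N$. For independent samples, and up to a constant factor in the bound, the critical order is $1/\sqrt{\log N}$. For context trees, the application for which the estimator was designed, a constant temperature suffices even under exchangeability.

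Two finer questions remain open. We do not know whether the exact inequality $R_N\le V_N$ holds for independent samples up to order $1/\sqrt{\log N}$, or whether Theorem 3 extends to $\beta=1/2$.
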